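# Strategyproof Peer Assessment via Pairing: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In competitive peer assessment, evaluators can be kept honest by splitting them into two halves that evaluate only each other. Suppose that each of $n$ agents authors one submission, and gives and receives $k$ evaluations. Dhull, Jecmen, Kothari and Shah state that, when $2k+2$ divides $n$, such a split can be found in polynomial time while retaining a $\frac{k+1}{2k+1}$ fraction of the optimal evaluator expertise. Their proof uses the Hajnal–Szemerédi theorem, and it establishes the bound with loads of *at most* $k$. We prove that bound for every even $n\ge 2k$ without any coloring theorem, using one count and one exchange along an alternating path. We also show that the statement with loads of *exactly* $k$ is false for $k=2$, $n=6$. We prove it for even $n$ whenever $k=1$ or $n\ge16(k+2)$.

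## 1 Introduction

Students who grade one another, and researchers who review competing proposals, may profit from giving low scores. The partitioning method [1] removes this incentive. The agents are divided into two subsets, each subset evaluates the other, and outcomes are decided separately within each. The drawback is that the best evaluator for a submission may land on the same side as its author.

Building on Xu et al. [16], Dhull et al. [3] ask how much expertise must be lost in this way. Their main theorem [3, Theorem 4] says that, with loads $k$ and a number of agents divisible by $2k+2$, a polynomial-time algorithm retains a $\frac{k+1}{2k+1}$ fraction of the optimum. They also show that no larger fraction is possible. The question we take up is: *how little machinery does this guarantee need?*

The heart of the problem is to find a heavy balanced cut in a weighted graph of maximum degree $2k$. We know of two earlier routes.

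- The proof in [3] takes an equitable coloring from the Hajnal–Szemerédi theorem [9, 11] and splits the colors. DeBiasio [2] recently shortened the proof of that theorem, but it still needs an induction supported by two extremal lemmas.
- The simplest route we know, and the closest to ours, is that of Gerke, Gutin, Yeo and Zhou [5, Corollary 2.7]. They obtain a heavy matching from Vizing's edge-coloring theorem [15] and separate the ends of every matching edge. This last step goes back to Haglin and Venkatesan [8]; see also [7]. Their later paper [6] treats odd maximum degree using Edmonds' matching polytope theorem [4].

We keep the step from matchings to cuts and remove the need for Vizing's theorem. **Our contributions** are as follows.

1. For every even $n\ge2k$, we give a short proof that a balanced partition retains a $\frac{k+1}{2k+1}$ fraction of the optimal assignment (Theorem 1). The retained assignment has loads at most $k$. This is what the argument of [3] establishes, now without the divisibility assumption.
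2. We show that [3, Theorem 4] is false as stated, with loads exactly $k$, for $k=2$ and $n=6$ (Proposition 1). Its proof assumes that the retained assignment can always be completed.
3. We supply a completion argument, which gives the guarantee with exact loads for even $n$ when $k=1$ or $n\ge16(k+2)$ (Theorem 2). For each $k\ge2$ this leaves finitely many $n$ for which we do not prove the exact-load statement.

The simplification is in Lemma 1. Its statement is the known fractional form of Vizing's theorem, which also follows from the matching polytope theorem (see [10]). Its tools are classical too: the path exchange is the one used for Gallai's lemma [12], and proofs of Vizing's theorem count missing colors around a vertex. What we avoid is the fan, or system of distinct representatives, that those proofs need in order to color one *prescribed* edge. We hold all edges at a common probability, so that a gain on *any* edge is enough. We have not seen this argument elsewhere.

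## 2 Background and Problem Formulation

### 2.1 Assignments

We use the model of [3]. The agents are $1,\dots,n$, and agent $i$ authors submission $i$. Throughout, $n=2m$ is even and $1\le k\le m$. An *arc* $(i,j)$ with $i\neq j$ means that agent $i$ evaluates submission $j$. It has a *similarity* $s_{ij}\in[0,1]$, which measures expertise. The similarity of a set of arcs is the sum over its members.

An *assignment* is a set of arcs in which every agent has in-degree and out-degree exactly $k$. In a *partial assignment* these degrees are at most $k$. Let $\mathcal M^*$ be an assignment of maximum similarity, and let $\mathsf{Opt}$ be its similarity.

### 2.2 Strategyproofness via Partitioning

An arc *crosses* a partition $(\mathcal A_1,\mathcal A_2)$ of the agents if its ends lie on different sides. An assignment is *strategyproof-via-partitioning* if all of its arcs cross some one partition. The loads then force that partition to be *balanced*, meaning $|\mathcal A_1|=|\mathcal A_2|=m$.

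### 2.3 Computation

For running times, we take the similarities to be rational. As in [3], $\mathcal M^*$ is computed by min-cost flow. A maximum-weight matching in a graph can also be computed in polynomial time [4]. This fact is used only for the running time, and Appendix A shows how to do without it.

## 3 Theoretical Results

### 3.1 Worst-Case Upper Bounds

We first recall why $\frac{k+1}{2k+1}$ cannot be improved [3, Theorem 1]. Let $4k+2$ divide $n$, and arrange the agents in circles of $2k+1$. Give each agent similarity $1$ with the next $k$ submissions on its circle and $0$ with all others. Of the $k(2k+1)$ unit arcs in a circle, at most $k(k+1)$ cross any partition.

With exact loads, the truth can be worse.

**Proposition 1.** *For $k=2$ and $n=6$, there are similarities for which every strategyproof-via-partitioning assignment has similarity at most $\frac7{12}\mathsf{Opt}<\frac35\mathsf{Opt}$.*

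*Proof.* Divide the agents into classes $C_0,C_1,C_2$ of size two. Give similarity $1$ to all arcs from $C_t$ to $C_{t+1}$, with indices modulo $3$, and $0$ to the rest. The unit arcs form an assignment, so $\mathsf{Opt}=12$.

A balanced partition splits either three classes or one. If it splits three, only six unit arcs cross. If it splits one, we may assume by symmetry that $C_2=\{z,z'\}$, $\mathcal A_1=C_0\cup\{z\}$ and $\mathcal A_2=C_1\cup\{z'\}$. Then eight unit arcs cross, including all four from $C_0$ to $C_1$. Submission $z'$ needs two evaluators from $\mathcal A_1$, so one of them lies in $C_0$. That agent cannot also evaluate both submissions of $C_1$. Hence at most seven unit arcs are used. ∎

Since $6=2k+2$, this instance satisfies the hypotheses of [3, Theorem 4]. The step that fails is the assertion that the crossing arcs of $\mathcal M^*$ extend to an assignment. We bound the similarity of these arcs in Section 3.2 and extend them in Section 3.3.

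### 3.2 Pairing Algorithm

The algorithm pairs up agents who are well suited to evaluate each other, and then separates every pair. Let $G$ be the simple graph that joins two agents if $\mathcal M^*$ has an arc between them. The weight of an edge is the total similarity of the one or two such arcs. Thus $G$ has maximum degree at most $2k$ and total weight $\mathsf{Opt}$.

> **Algorithm 1: Pairing Algorithm**
>
> 1. Compute $\mathcal M^*$ and $G$.
> 2. Pair the agents along a maximum-weight matching of $G$. Pair the remaining agents arbitrarily.
> 3. Take the pairs in any order, and put one member of each in $\mathcal A_1$ and the other in $\mathcal A_2$. Of the two ways to do so, choose one that makes the most weight cross to the agents already placed.
> 4. Return $(\mathcal A_1,\mathcal A_2)$ and the arcs of $\mathcal M^*$ that cross it.

The following lemma shows that the matching in Step 2 is heavy. A matching *misses* a vertex if none of its edges contains that vertex.

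**Lemma 1.** *Every simple graph $G$ of maximum degree at most $\Delta$ has a random matching that contains each edge with probability $1/(\Delta+1)$.*

*Proof.* We induct on the number of edges, the edgeless case being trivial. By compactness, there is a largest $p$ for which some random matching $X$ contains every edge with probability exactly $p$. Probabilities can be lowered by discarding edges at random, so it suffices to show $p\ge1/(\Delta+1)$. Suppose not.

*Count.* Fix a vertex $v$ of degree $d\ge1$. The matching $X$ misses $v$ with probability $1-dp>0$, and misses each neighbor of $v$ with probability at least $1-\Delta p>p$. Among $v$ and its neighbors, the expected number of missed vertices therefore exceeds $(1-dp)+dp=1$. So some outcome $M$ of $X$ misses two of these vertices, and some outcome $N$ misses $v$.

*Exchange.* The component of $v$ in $M\triangle N$ is an alternating path starting at $v$, with no edges if $M$ misses $v$. Exchange the edges of $M$ and $N$ on this path to get matchings $M'$ and $N'$. Then $M'$ misses $v$. It also misses a neighbor $u$ of $v$. This is clear if $M$ misses $v$. Otherwise $M$ misses two neighbors, and only the far end of the path can be one of them. Hence $M'+uv$ is a matching.

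Move a small probability $\varepsilon>0$ from each of $M$ and $N$ to each of $M'+uv$ and $N'$. This raises the probability of $uv$ to $p+\varepsilon$ and leaves every other edge at $p$. By induction, $G-uv$ has a random matching that contains each of those other edges with probability $1/(\Delta+1)>p$. Mixing it in with small enough positive probability puts all edges strictly above $p$. After discarding the excess, we contradict the choice of $p$. ∎

**Theorem 1.** *For any $k\geq1$, any even $n\ge2k$ and any similarities, Algorithm 1 finds in polynomial time a balanced partition, and a partial assignment crossing it, with similarity at least $\frac{k+1}{2k+1}\mathsf{Opt}$.*

*Proof.* Let $\mu$ be the weight of the edges of $G$ that lie within pairs. The random matching of Lemma 1 has expected weight $\mathsf{Opt}/(2k+1)$, so $\mu\ge\mathsf{Opt}/(2k+1)$.

Every pair is separated, so the partition is balanced and all of this weight crosses. An edge from a new pair to an agent already placed crosses under exactly one of the two choices in Step 3. Hence at least half of the remaining weight crosses, and the returned similarity is at least

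$$
\mu+\frac{\mathsf{Opt}-\mu}{2}\;\ge\;\frac{k+1}{2k+1}\,\mathsf{Opt}. \tag{1}
$$

The running time is polynomial by Section 2.3. ∎

### 3.3 Exact Loads

We now turn to the completion step, which is needed whichever proof of Theorem 1 is used. Completion can fail only when very few arcs are missing. The next lemma is an instance of Ore's criterion for bipartite factors [13]; see [14] for related results with $k=2$.

**Lemma 2.** *Let $H$ be a simple bipartite graph with sides $L,R$ of size $m$, maximum degree at most $k$, and $km-d$ edges. If $d\ge k^2-1$, then $H$ extends in polynomial time to a simple $k$-regular bipartite graph with the same sides.*

*Proof.* Join a source to each $a\in L$ with capacity $k-\deg a$, and each $b\in R$ to a sink with capacity $k-\deg b$. Give capacity $1$ to each non-edge, directed from $L$ to $R$. An integral flow of value $d$ is the required extension, so it suffices to show that every cut has capacity at least $d$.

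Consider a cut with $X\subseteq L$ on the source side and $Y\subseteq R$ on the sink side. Let $x=|X|$ and $y=|Y|$, and let $h$ count the edges of $H$ between $X$ and $Y$. The non-edges contribute $xy-h$ to the cut. The source arcs contribute at least $d-kx+h$, and the sink arcs at least $d-ky+h$.

If $y\ge k$, the non-edges and the source arcs together give at least $d$. The case $x\ge k$ is symmetric. If $x,y<k$, the total is at least

$$
2d-kx-ky+xy=2d-k^2+(k-x)(k-y)\ge 2d-(k^2-1)\ge d. \qquad ∎
$$

It is therefore enough to satisfy (1) while leaving many arcs uncrossed. We arrange this by finding two good partitions that disagree on many arcs.

**Theorem 2.** *Let $n$ be even, and suppose that $k=1$ or $n\ge16(k+2)$. For any similarities, a strategyproof-via-partitioning assignment with loads exactly $k$ and similarity at least $\frac{k+1}{2k+1}\mathsf{Opt}$ can be found in polynomial time.*

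*Proof.* All arcs below are arcs of $\mathcal M^*$. Suppose that a balanced partition has $d$ arcs inside $\mathcal A_1$. By the load constraints, exactly $km-d$ arcs cross in each direction, and $2d$ arcs do not cross. Apply Lemma 2 to each direction. It shows that the crossing arcs extend to a strategyproof-via-partitioning assignment whenever at least $2(k^2-1)$ arcs do not cross. The added arcs have nonnegative similarity. For $k=1$ the condition always holds, and Theorem 1 finishes the proof. So let $k\ge2$ and $m\ge8(k+2)$.

*Four groups.* Take the pairs from Step 2 of Algorithm 1. At most $2m$ of the $2km$ arcs lie within pairs. Divide the pairs greedily into two families so that at least half of the other arcs, hence at least $(k-1)m$, run between the families.

Each pair meets at most $4k$ of these arcs. Divide each family into two groups by adding each pair to the group that so far meets fewer of them. The two counts then differ by at most $4k$. So for each of the four groups, the number of arcs with exactly one end in it is at least

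$$
\frac{(k-1)m-4k}{2}\;\ge\;4k^2+2k-8\;\ge\;4(k^2-1).
$$

*Two partitions.* Run Step 3 on each group separately. To *flip* a group is to move each of its agents to the opposite side. This keeps the partition balanced and does not affect the arcs within any group.

There are eight ways to flip an even number of groups, and each arc between two groups crosses in exactly four of them. The best of the eight therefore has crossing similarity at least $\mu+(\mathsf{Opt}-\mu)/2$, and so satisfies (1). The same holds for the best way to flip an odd number of groups.

These two partitions differ on one group or on three. Flipping all four groups only renames the sides, so we may assume that they differ on one group. Each arc with exactly one end in that group fails to cross in one of the two partitions. Hence one of them has at least $2(k^2-1)$ arcs that do not cross, and we complete that one. Every step takes polynomial time. ∎

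## 4 Discussion

The sharp ratio $\frac{k+1}{2k+1}$ needs neither equitable colorings nor edge colorings. The denominator $2k+1$ comes directly from the count in Lemma 1, which runs over a vertex and its at most $2k$ neighbors.

In [3], the load $k$ is regarded as a small constant. For each fixed $k$, Theorem 2 gives the exact-load guarantee for all but finitely many even $n$, and Proposition 1 shows that some exception is necessary. We have not decided the cases with $k\ge2$ and $n<16(k+2)$ other than $(k,n)=(2,6)$. Determining the exact price of strategyproofness in that range is a natural next step.

## Appendix A: Step 2 Without a Matching Subroutine

This appendix is not needed for the results above. It shows that the exchange in Lemma 1 itself finds a heavy enough matching in polynomial time. Let $\Delta=2k$, and scale the weights of $G$ to integers with total $W$. Both theorems need only a matching of weight at least $W/(\Delta+1)$.

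Maintain a list of $(\Delta+1)r$ matchings in which each edge is used at most $r$ times. Every vertex is then missed by at least $r$ of them. The *deficit* of an edge is $r$ minus its number of uses. Let $\Phi$ be the sum of the squared deficits.

Suppose that an edge at a vertex $v$ has deficit greater than $\Delta$. Some $j\in\{1,\dots,\Delta\}$ is not the deficit of any edge at $v$. Let $U$ be the nonempty set of neighbors $u$ for which $vu$ has deficit greater than $j$. We can decrease $\Phi$ in one of two ways.

- Suppose that some matching misses a vertex $u\in U$ and does not match $v$ into $U$. Remove its edge at $v$, if any, and add $vu$. The removed edge had deficit less than $j$, so $\Phi$ decreases.
- Otherwise, all the misses of vertices of $U$, which number at least $r|U|$, occur in matchings that match $v$ into $U$. There are fewer than $r|U|$ such matchings, so one of them misses two vertices of $U$. Exchange it with a matching that misses $v$, as in Lemma 1, and add an edge from $v$ to one of these two vertices. Again $\Phi$ decreases.

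Start with $r=1$ and all matchings empty. Repeatedly duplicate the list, which doubles $r$, and apply these moves until all deficits are at most $\Delta$. Just after a duplication, $\Phi\le4\Delta^2|E(G)|$, and this bounds the number of moves in that round. Each move changes at most two matchings, so the list has polynomial size when stored with multiplicities.

Stop once $r>\Delta W$, which takes logarithmically many rounds. The list now has total weight at least $(r-\Delta)W$. The weight $\mu$ of its heaviest matching therefore satisfies

$$
(\Delta+1)\mu\ge W-\frac{\Delta W}{r}>W-1.
$$

Since $\mu$ and $W$ are integers, $(\Delta+1)\mu\ge W$.
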